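\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\df}{\mathrm{d}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hw}{\hat{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Boundary of the Data Decides When Wide ReLU Networks Get Stuck: An Osgood Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow on an infinitely wide two-layer ReLU network is known to avoid spurious limits when the inputs have a bounded density, and to reach one on a dataset of three points. We show that the frontier between these behaviours is an Osgood condition, rather than the finiteness of the data. We introduce a time $T$, the integral of the inverse mass of the caps at the boundary of the input distribution. For balanced initialisation, and targets that are larger on the boundary than inside, training stalls at the linear regression when the initialisation scale is below $e^{-CT}$ and escapes it at small scales above $e^{-cT}$. This holds in any dimension, for finite or infinite width and data, with no regularity or convergence assumption. According to the mass near the boundary, the critical scale is constant, polynomially small or stretched-exponentially small in the sample size. We then extend the mean field global convergence theorem to all distributions with an Osgood modulus, and show that it fails for every other concave modulus. It fails, for instance, for the arcsine law.
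\end{abstract}

\noindent\textbf{Keywords:} Mean Field Regime, Global Convergence, ReLU Networks, Early Alignment, Osgood Condition

\section{Introduction}\label{sec:intro}

The mean field theory of two-layer networks explains successful training by the abundance of neurons \citep{chizat2018,mei2018}. If every direction is occupied at all times, then some neuron is always in a position to reduce the loss, and the flow can only converge to a global minimum. \citet{chizat2018} made this argument rigorous for smooth features. \citet{wojtowytsch2020} adapted it to the ReLU, assuming that half-spaces depend on their parameters in a Lipschitz way when measured by the input distribution. Recent work covers non-homogeneous smooth models \citep{petit2026} and gives quantitative convergence for uniform inputs on the sphere \citep{chizat2026}.

At small initialisation, the neurons first gather around a few directions \citep{maennel2018,kumar2024,tsoy2024}. \citet{boursier2025a} quantified this early alignment and proved that it can empty whole regions of directions. On their three points, a ReLU network of any width converges to the least squares line once the initialisation scale is below a data dependent threshold. They attribute the contrast with \citet{wojtowytsch2020} to the finiteness of their data.

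Two questions follow. Which property of the data separates the two conclusions? And how small must the initialisation be for the failure to occur? \citet{boursier2025a} leave open how their threshold depends on the number $n$ of samples. The alignment time in their proof is at least of order $n^2$ when a neuron can be active on a single point, and it comes with no converse. It was thus possible that the failure always disappears as $n$ grows.

\paragraph{Contributions.} We answer both questions with one quantity. A neuron that is active only on a thin cap of the data moves at a speed proportional to the mass $\omega(\delta)$ of this cap, where $\delta$ is its depth. It needs a time of order $\int_0^1\df\delta/\omega(\delta)$ to cross the data. We call the largest of these integrals the \emph{Osgood time} $T$.

First, Theorem~\ref{thm:scale} identifies the critical initialisation scale as $e^{-\Theta(T)}$. Below it the network converges to the linear regression, and above it the loss goes lower by a constant. The same statement covers empirical and continuous distributions, and finite and infinite widths. Corollary~\ref{coro:sample} deduces the dependence of the critical scale on the sample size and on the width.

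Second, we determine the regularity of the data on which global convergence rests. Theorem~\ref{thm:osgood} replaces the Lipschitz assumption by the condition of \citet{osgood1898}, and Corollary~\ref{coro:iff} shows that this condition is necessary. In particular, the population flow can converge to a spurious limit for inputs whose density lies in every $L^p$, $p<\infty$.

Third, Theorem~\ref{thm:dominated} treats arbitrary bounded labels when the output weights dominate at initialisation. On any centred finite dataset, or for inputs on a circle, adding a large constant to the labels reduces the network to linear regression.

\medskip

Convergence to a piecewise linear regression was obtained through other mechanisms by \citet{holzmuller2022}, whose biases start at zero so that no kink lies inside the data, and by \citet{boursier2025b}, for a linear model whose inputs avoid a neighbourhood of a hyperplane. In the latter case the limit is statistically optimal. Here the kinks may initially cover all the data, and the limit has a constant excess risk.

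\section{Setting}\label{sec:setting}

The data $(z,y)\in\R^d\times\R$ follow a distribution $P$ with bounded labels, possibly the empirical distribution of a sample. The support $Z$ of the inputs lies in the unit ball. We write $x=(1,z)$, so that the weights $w=(b,u)\in\R\times\R^d$ include a bias, and $f(z)=\E[y\mid z]$. With $\sigma(s)=\max(s,0)$, the network and its loss are
\[
h_t(z)=\int a_t\,\sigma(\ip{w_t}{x})\,\df\mu,\qquad L(h)=\tfrac12\E[(h(z)-y)^2],
\]
where $\mu$ is a probability measure on the index set of the neurons. Width $m$ corresponds to the uniform measure on $m$ indices, the usual weights being $(a,w)/\sqrt m$.

Let $r_t=f-h_t$. A \emph{solution} of the gradient flow is a measurable family of absolutely continuous trajectories, with locally bounded mass $M_t=\int a_t^2\,\df\mu$, such that for almost every $t$
\begin{equation}\label{eq:flow}
\dot w=aF,\qquad \dot a=\ip{w}{F},\qquad F=\E[r_t(z)\,\alpha(z)\,x].
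\end{equation}
The activation $\alpha(z)\in[0,1]$ equals $1$ if $\ip{w}{x}>0$ and $0$ if $\ip{w}{x}<0$. On the hyperplane it may depend on the neuron and on time in any measurable way. Solutions need not be unique. Unless stated otherwise, our results concern all of them.

Let $p(w)=\max_{z\in Z}\ip{w}{x}$. A neuron is \emph{alive} if $p(w)>0$, and \emph{fully active} if $\ip{w}{x}>0$ on $Z$. It is positive or negative according to the sign of $a$.

\paragraph{Initialisation.} Except in Theorem~\ref{thm:dominated}, the initialisation is \emph{balanced} with scale $\lambda>0$: all neurons satisfy $|a_0|=\|w_0\|=\lambda$. We assume that alive positive neurons have positive measure and that no neuron starts with $p(w_0)=0$. The initialisation is \emph{omnidirectional} if the law of $(\operatorname{sign}a_0,w_0/\lambda)$ has full support in $\{-1,1\}\times\mathbb{S}^d$, where $\mathbb S^d$ is the unit sphere of $\R^{d+1}$.

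\subsection{Notations}

We set $\hw=w/|a|$, $e=(1,0,\dots,0)$ and $\Sigma=\E[xx^\top]$. The norms $\|\cdot\|_q$ are those of $L^q(P)$. The linear regression and its residual are
\[
h^*(z)=\ip{\Sigma^{-1}\E[fx]}{x},\qquad g=f-h^*,
\]
and $G(w)=\E[g\,\sigma(\ip{w}{x})]$ is the correlation of this residual with a neuron.

\section{The Critical Scale of Initialisation}\label{sec:scale}

For an alive $w$ with $\|w\|\le1$, define
\[
\omega_w(\delta)=P(\ip{w}{x}\ge-\delta),\qquad T(w)=\int_0^1\frac{\df\delta}{\omega_w(\delta)} .
\]
The \textbf{Osgood time} $T\in[1,\infty]$ of the network is the essential supremum of $T(\hw_0)$ over its alive positive neurons. At infinite width it is a property of the inputs alone. For a unit vector $v\in\R^d$, let the cap of depth $\delta$ be $\mathrm{Cap}(v,\delta)=\{z:\ip{v}{z}\ge\max_Z\ip{v}{\cdot}-\delta\}$, and set
\[
T(P)=\sup_v\int_0^1\frac{\df\delta}{P(\mathrm{Cap}(v,\delta))} .
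\]

\begin{lem}\label{lem:caps}
Every alive $w$ with $\|w\|\le1$ satisfies $T(w)\le T(P)$. For an omnidirectional initialisation, $T(P)/2\le T\le T(P)$.
\end{lem}

A dataset of $n$ points has $T(P)\le n$. But $T(P)$ is also finite for the arcsine law and for the uniform distribution on a closed $C^2$ curve, whose caps have mass at least of order $\sqrt\delta$. It is infinite for the uniform distribution on an interval.

We make two assumptions. The first one asks for positive labels, nearly centred inputs and almost no linear trend.

\begin{assumption}\label{ass:data}
For some $\kappa\in(0,1)$, we have $\|z\|^2\le1-\kappa$ and $\kappa\le f\le1/\kappa$ on $Z$, and $\Sigma\succeq\kappa I$. Moreover, $\|\E[x]-e\|+\|\E[fx]-e\|\le\varepsilon$.
\end{assumption}

The second one says that the target lies above its linear regression near the boundary, and that a positive neuron cutting deeply through the data would be useful.

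\begin{assumption}\label{ass:res}
For some $\rho\in(0,\kappa/2]$ and $\rho'>0$, every unit vector $w$ satisfies:
\begin{enumerate}
\item if $p(w)\le\rho$, then $g\ge\rho$ on $\{z\in Z:\ip{w}{x}\ge0\}$;
\item if $p(w)\ge\rho$ and $p(-w)\ge\rho$, then $G(w)\ge\rho'$.
\end{enumerate}
\end{assumption}

Since $\E[g]=0$, the closed sets $\{p(w)\le\rho\}$ and $\{p(-w)\le\rho\}$ are disjoint. They cannot cover the sphere, so the second case occurs and the excess loss of $h^*$ is $\frac12\|g\|_2^2\ge\rho'^2/4$.

\begin{ex}\label{ex:radial}
Let the inputs be rotation invariant (symmetric if $d=1$), with $\|z\|$ non-constant and $R=\max_Z\|z\|<1$. Let $f$ be a continuous, positive, strictly increasing function of $\|z\|$ with mean $1$. Both assumptions then hold with $\varepsilon=0$, as checked in Appendix~\ref{app:examples}.
\end{ex}

\begin{thm}\label{thm:scale}
There are positive constants $\varepsilon,\zeta,c,C$, depending only on $\kappa,\rho,\rho'$, such that the following holds under Assumptions~\ref{ass:data} and~\ref{ass:res}, for every width and every solution.
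\begin{enumerate}
\item[(i)] If $\ln(1/\lambda)\ge CT$, then $h_t$ converges to $h^*$ in $L^2(P)$.
\item[(ii)] If $C\le\ln(1/\lambda)\le cT$, and a proportion at least $\kappa$ of the neurons start positive and fully active, then $\lim_{t\to\infty}L(h_t)\le L(h^*)-\zeta$.
\end{enumerate}
\end{thm}

For uniformly distributed neurons, the proportion in (ii) is bounded below in terms of $d$ alone. At infinite width, the network of Example~\ref{ex:radial} therefore gets stuck at $h^*$ for all small scales if $T(P)<\infty$, and for no small scale if $T(P)=\infty$. Since the constants are uniform in $P$, the theorem also gives the critical scale for a sample.

\begin{coro}\label{coro:sample}
In Example~\ref{ex:radial}, suppose that caps of depth $\delta\le1$ have mass $\Theta(\delta^\nu)$ for some $\nu>0$. Train on $n$ independent inputs labelled by $f$, with $m$ independent neurons whose signs and directions are uniform. Fix a confidence level below $1$. With this confidence, for $n$ and $m$ large enough, Theorem~\ref{thm:scale} applies with constants independent of $n$ and $m$. If $d=1$, then with $N=\min(n,m^\nu)$,
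\[
T=\begin{cases}\Theta(1)&\text{if }\nu<1,\\ \Theta(\ln N)&\text{if }\nu=1,\\ \Theta(N^{1-1/\nu})&\text{if }\nu>1.\end{cases}
\]
For $d\ge2$ and $m=\infty$, the same holds with $N=n$, up to a factor $(\ln n)^{1/\nu}$ in the upper bound when $\nu>1$.
\end{coro}

The critical scale at infinite width is thus a constant for the arcsine law and for two concentric circles ($\nu=\frac12$). It is $n^{-\Theta(1)}$ for the uniform distribution on an interval ($\nu=1$). For the uniform distribution on a ball of dimension $d\ge2$ ($\nu=\frac{d+1}2$), it is $\exp(-n^{\frac{d-1}{d+1}+o(1)})$. In the first regime, training is inconsistent at a fixed scale, however $n$ and $m$ tend to infinity.

\paragraph{Sketch of proof.} We follow the division of \citet{boursier2025a} into alignment, growth and a local phase. While the network is small, the residual is positive and all preactivations of a positive neuron increase at a rate comparable to the mass on which it is active. This neuron becomes fully active after a time of order $T(\hw_0)$. The fully active neurons then fit the mean of the labels, at a time of order $\ln(1/\lambda)$. The outcome depends on which time is larger.

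The main difficulty is to control the dynamics near $h^*$ for all times, while neurons keep cutting through an arbitrary distribution. We use the depth of the cut as a Lyapunov function. It shows that $\int\|h_t-h^*\|_1\df t$ is small as long as the loss stays above $L(h^*)-\zeta$. If no positive neuron cuts the data any more, the loss never goes below $L(h^*)$, and $h_t$ converges to $h^*$. If a late positive neuron remains, it reaches a region where $G\ge\rho'$. The same integral bound prevents it from leaving the region where $G$ is large, so it grows until the loss drops. Complete proofs are in Appendix~\ref{app:scale}.

\subsection{Arbitrary Labels}

Assumption~\ref{ass:res} is needed in Theorem~\ref{thm:scale}(i) because some balanced negative neurons survive the early phase. They do not survive under the dominated initialisation of \citet{boursier2025b}. We then consider solutions in which a neuron with $p(w)\le0$ no longer moves, as in the convention $\sigma'(0)=0$.

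\begin{thm}\label{thm:dominated}
There are $\varepsilon,C>0$, depending only on $\kappa$, such that the following holds under Assumption~\ref{ass:data}. Let $|a_0|=\lambda$ and $\|w_0\|\le\lambda/2$ for all neurons, with alive positive neurons of positive measure. If $\ln(1/\lambda)\ge CT(P)$, then for every such solution $h_t$ is affine on $Z$ after a finite time, and converges to $h^*$.
\end{thm}

\begin{rem}
Multiplying both $y$ and $\lambda^2$ by a constant only rescales $h_t$ and time. Take centred, affinely spanning inputs supported in the open unit ball with $T(P)<\infty$, any bounded labels and any $\lambda$. If a large enough constant $k$ is added to the labels, then dividing by $k$ brings us within Theorem~\ref{thm:dominated}. For large samples from the uniform distribution on a circle, $k$ does not depend on $n$ or $m$, since their Osgood time is bounded with high probability (Appendix~\ref{app:examples}).
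\end{rem}

\section{The Frontier of Global Convergence}\label{sec:frontier}

We now drop Assumptions~\ref{ass:data} and~\ref{ass:res}. A \emph{modulus} is a concave non-decreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0^+)=0$. The distribution $P$ has modulus $\omega$ if $P(|\ip{w}{x}|\le\delta)$ is at most a constant times $\omega(\delta)$, for all $\delta$ and all unit vectors $w$. The Lipschitz condition (P4) of \citet{wojtowytsch2020} corresponds to $\omega(\delta)=\delta$.

\begin{thm}\label{thm:osgood}
Let $P$ have a modulus with $\int_0^1\df\delta/\omega(\delta)=\infty$, and let the initialisation be omnidirectional, with any scale. Suppose that $h_t$ converges in $L^1(P)$ to some $h_\infty$. If $d\ge2$, suppose also that $w\mapsto\E[(f-h_\infty)\sigma(\ip{w}{x})]$ has a dense set of regular values on $\mathbb S^d$. Then $h_\infty=f$ almost surely.
\end{thm}

The proof is the escape argument of \citet{chizat2018} and \citet{wojtowytsch2020}, with Osgood's uniqueness theorem in place of the Cauchy--Lipschitz theorem. The hypotheses on convergence and on regular values are of the same kind as theirs. Theorem~\ref{thm:scale} shows that the hypothesis on $P$ is optimal.

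\begin{coro}\label{coro:iff}
Let $d=1$ and let the inputs have an even density on $[-R,R]$, $R<1$, which is non-decreasing in $|z|$. The following are equivalent.
\begin{enumerate}
\item For all bounded labels and all omnidirectional initialisations, every $L^1(P)$ limit of a solution is a global minimiser of $L$.
\item $\displaystyle\int_0^R\frac{\df\delta}{P(z\ge R-\delta)}=\infty$.
\end{enumerate}
In particular, Theorem~\ref{thm:osgood} is false for every modulus with $\int_0^1\df\delta/\omega(\delta)<\infty$.
\end{coro}

For example, global convergence holds for a density proportional to $\ln\frac1{R-|z|}$. It fails for any power larger than $1$ of this density, although these powers belong to every $L^p$, $p<\infty$.

\section{Discussion}\label{sec:discussion}

\paragraph{Why the boundary matters.} A ReLU neuron whose hyperplane only touches the data does not move. If the Osgood integral diverges, its neighbours take an arbitrarily long time to leave, and the boundary keeps feeding kinks into the data. If the integral converges, this supply is exhausted in finite time. A finite dataset is the extreme case, where the mass of a cap does not even tend to zero with its depth.

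\paragraph{Scale of initialisation.} Corollary~\ref{coro:sample} indicates when an analysis in the limit $\lambda\to0$ describes a very wide network. For inputs that fill a ball, this limit predicts a failure which is only reached at stretched-exponentially small scales. For inputs concentrated near their boundary, it is accurate at a scale independent of the sample size.

\paragraph{What is not proved.} Theorem~\ref{thm:scale}(ii) shows that the flow escapes the linear regression, not that it reaches a global minimum, and Theorem~\ref{thm:osgood} remains conditional on convergence. The logarithm of the critical scale is determined up to constant factors, for the targets of Assumptions~\ref{ass:data} and~\ref{ass:res}. As in \citet{boursier2025a}, the negative results use that output weights keep their signs. They do not cover Gaussian initialisations, nor those of \citet{wojtowytsch2020} that fill the cone $|a|\le\|w\|$. They also use that inactive neurons do not move, which is false for the leaky ReLU.

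\section{Conclusion}

The loss of directions caused by early alignment is not confined to finite data. For balanced ReLU networks it is governed by an Osgood integral at the boundary of the inputs. The size of this integral gives the critical initialisation scale, and the Osgood condition is the exact modulus of regularity under which the mean field global convergence theorem holds.

\appendix

\section{Proof of Intermediate Lemmas}\label{app:aux}

\subsection{Basic Identities}

By \eqref{eq:flow}, $a^2-\|w\|^2$ is constant. Hence $\|\hw\|=1$ for a balanced initialisation, and $\|\hw\|\le1$ in Theorem~\ref{thm:dominated}. Since $\|x\|\le\sqrt2$, we have $|h_t|\le\sqrt2M_t$ on $Z$. The sign $\varsigma$ of $a$ is constant by Gr\"onwall's inequality, and
\begin{equation}\label{eq:polar}
\frac{\df\ln|a|}{\df t}=\varsigma\ip{\hw}{F}=\varsigma\,\E[r_t\,\sigma(\ip{\hw}{x})],\qquad
\frac{\df\hw}{\df t}=\varsigma\big(F-\ip{\hw}{F}\hw\big).
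\end{equation}
The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. So, for each $z$, $\frac{\df}{\df t}\sigma(\ip{w}{x})=\alpha(z)\ip{\dot w}{x}$ for almost every $t$, and likewise for $\hw$. Let $D_t=\E[r_tx]$, which is the value of $F$ for a fully active neuron. Fubini's theorem gives
\begin{gather}
-\frac{\df L(h_t)}{\df t}=\int\big(a^2\|F\|^2+\ip{w}{F}^2\big)\df\mu,\qquad
\dot M_t=2\E[r_th_t]\le\tfrac12\|f\|_2^2,\label{eq:energy}\\
\dot D_t=-\int\E[\alpha\,xx^\top]\,(a^2I+ww^\top)\,F\,\df\mu.\label{eq:D}
\end{gather}

\subsection{Proof of Lemma~\ref{lem:caps}}

Let $w=(b,u)$ and $v=u/\|u\|$, with $v$ arbitrary if $u=0$. On $\mathrm{Cap}(v,\delta)$ we have $\ip{w}{x}\ge p(w)-\|u\|\delta\ge-\delta$, so $T(w)\le T(P)$.

Conversely, fix $v$ and let $w^\circ$ be the unit vector along $(-\max_Z\ip{v}{\cdot},v)$, so that $p(w^\circ)=0$. The alive unit vectors $w$ with $\|w-w^\circ\|<\eta$ form a non-empty open set. Each of them satisfies $\{z\in Z:\ip{w}{x}\ge-\delta\}\subset\mathrm{Cap}(v,2\delta+2\eta)$. Hence
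\[
T\ge\int_0^1\frac{\df\delta}{P(\mathrm{Cap}(v,2\delta+2\eta))}\ge\frac12\int_{2\eta}^{1}\frac{\df\delta}{P(\mathrm{Cap}(v,\delta))}.
\]
Let $\eta\to0$ and take the supremum over $v$.\qed

\subsection{Crossing the Data}

\begin{lem}\label{lem:sweep}
Let $k>0$ and let $w_t$ be an absolutely continuous path, with $w_0$ alive and $\|w_0\|\le1$. Suppose that $\frac{\df}{\df t}\ip{w_t}{x'}\ge k\,P(\ip{w_t}{x}>0)$ for all $x'=(1,z')$, $z'\in Z$. Then for $t\ge2T(w_0)/k$, we have $\ip{w_t}{x}>kt-2T(w_0)$ on $Z$.
\end{lem}

\begin{proof}
Let $S_t=k\int_0^tP(\ip{w_s}{x}>0)\df s$, so that $\ip{w_t}{x}\ge\ip{w_0}{x}+S_t$ on $Z$. As $w_0$ is alive, $S_t>0$ for $t>0$, and then $\dot S_t\ge k\,\omega_{w_0}(S_t/2)$. Separating variables, $S_t$ reaches $2$ by time $2T(w_0)/k$. Since $\ip{w_0}{x}\ge-\sqrt2$, the vector $w_t$ is fully active from then on, and $\dot S_t=k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:scale}}\label{app:scale}

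We choose small constants in the order $\zeta,\theta,\varepsilon$, each in terms of $\kappa,\rho,\rho'$ and the previous ones. The constants $C$ and $c$ of the theorem are chosen last. As $T\ge1$, taking $C$ large makes $\lambda$ as small as we wish in both parts. Constants in $\cO(\cdot)$ and numbered constants $c_i,C_i$ depend only on $\kappa,\rho,\rho'$, unless a further dependence is shown as an index.

Assumption~\ref{ass:data} gives $\ip{x}{x'}\ge\kappa$ for all inputs. Since $\Sigma e=\E[x]$, it also gives $h^*=1+\cO(\varepsilon)$ on $Z$.

\subsection{Phase 1}

Let $t_1$ be the first time at which $M_t=\varepsilon$. Let $\cI$ be the set of positive neurons with $\ip{\hw_{t_1}}{e}\ge1-\theta$. We write $M^{\cI}_t$ for the mass of $\cI$ and $\bar M_t$ for the mass of the other neurons.

\begin{lem}[Phase 1]\label{lem:phase1}
In both parts of the theorem, $t_1$ is finite and $\bar M_{t_1}$ is bounded by a function of $\lambda$ and the constants that tends to $0$ with $\lambda$. In part (i), $\cI$ contains all positive neurons that start alive. In part (ii), $t_1=\cO(\ln(1/\lambda))$.
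\end{lem}

\begin{proof}
Before $t_1$ we have $\kappa/2\le r_t\le2/\kappa$ and $D_t=e+\cO(\varepsilon)$. Since $\dot M_t=\cO(M_t)$, we get $t_1\ge c_1\ln(1/\lambda)$ for $\lambda\le\varepsilon$. By \eqref{eq:polar}, $|a|$ is non-decreasing for positive neurons and non-increasing for negative ones. Moreover, for every input $x'$,
\begin{equation}\label{eq:monotone}
\varsigma\,\frac{\df\ip{w}{x'}}{\df t}=|a|\,\E[r_t\,\alpha\,\ip{x}{x'}]\ge\frac{\kappa^2}{2}\,|a|\,P(\ip{w}{x}>0).
\end{equation}
Alive positive neurons thus grow at least linearly, so $t_1<\infty$.

By \eqref{eq:monotone}, a fully active positive neuron stays fully active until $t_1$. It has $\ip{\hw}{\E[x]}>0$, so $\hat b=\ip{\hw}{e}$ is at least $-\varepsilon$, and \eqref{eq:polar} gives
\[
\frac{\df\hat b}{\df t}=1-\hat b^2+\cO(\varepsilon).
\]
Take $\varepsilon$ much smaller than $\theta^2$. The sets $\{\hat b\ge1-\theta\}$ and $\{\hat b\ge1-\theta^2/40\}$ consist of fully active directions. They are invariant for positive neurons, and every fully active positive neuron enters them within time $\cO_\theta(1)$.

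\emph{Part (i).} By \eqref{eq:monotone} and Lemma~\ref{lem:sweep} applied to $w_t/\lambda$, every alive positive neuron is fully active at time $4T/\kappa^2$. For $C$ large, $4T/\kappa^2+\cO_\theta(1)\le c_1\ln(1/\lambda)$, so it belongs to $\cI$. The other positive neurons have $p(w_0)<0$ and never move. Hence $\bar M_{t_1}\le\lambda^2$.

\emph{Part (ii).} After time $\cO_\theta(1)$, a proportion $\kappa$ of the neurons satisfy $\frac{\df}{\df t}\ln a\ge1-\theta^2/20$. Therefore
\begin{equation}\label{eq:t1}
\lambda^2\exp\big(2(1-\theta^2/20)t_1\big)=\cO_\theta(1),
\end{equation}
which gives $t_1=\cO(\ln(1/\lambda))$ for $\lambda$ small.

A positive neuron outside $\cI$ has $\hat b<1-\theta$ on all of $[0,t_1]$. Let $F'=D_t-F=\E[r_t(1-\alpha)x]$. Since $r_t>0$ and inputs are positively correlated, $\ip{F}{F'}\ge0$, so $\|F\|^2\le\|D_t\|^2-\|F'\|^2$. If $\|F'\|\ge\theta/2$, then $\ip{\hw}{F}\le1-\theta^2/8+\cO(\varepsilon)$. Otherwise $\ip{\hw}{F}\le\ip{\hw}{D_t}+\theta/2\le1-\theta/2+\cO(\varepsilon)$. In both cases $\frac{\df}{\df t}\ln a\le1-\theta^2/10$. With \eqref{eq:t1}, this yields $\bar M_{t_1}=\cO_\theta(\exp(-\theta^2t_1/10))$, and we conclude since $t_1\ge c_1\ln(1/\lambda)$.
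\end{proof}

\subsection{Phase 2}

\begin{lem}[Phase 2]\label{lem:phase2}
There is $t_2\in[t_1,t_1+\zeta^{-1}\ln(4/\varepsilon)]$ such that $h_t\le h^*$ and $r_t=\cO(1)$ on $Z$ for all $t\le t_2$. At time $t_2$,
\[
\|h_{t_2}-h^*\|_\infty\le2\zeta,\qquad\bar M_{t_2}\le\varepsilon,\qquad1-\zeta\le M^{\cI}_{t_2}\le2,
\]
and every neuron of $\cI$ has $\hw=(\hat b,\hat u)$ with $\hat b\ge0.9$ and $\|\hat u\|\le\zeta/10$.
\end{lem}

\begin{proof}
Let $(\beta_b,\beta_u)=\int_{\cI}aw\,\df\mu$ and $V=\sup_{\cI}\|\hat u\|$. At time $t_1$ we have $V\le\sqrt{2\theta}$ and $M^{\cI}\ge\varepsilon/2$. Let $[t_1,t_2]$ be the largest interval on which
\[
\beta_b\le1-\zeta,\qquad V\le\zeta/10,\qquad\inf_{\cI}\hat b\ge0.9,\qquad\bar M\le\varepsilon.
\]
On this interval the neurons of $\cI$ are fully active, $M^{\cI}\le2$ and $\|\beta_u\|\le M^{\cI}V$. The two blocks of $D_t=\E[fx]-\Sigma(\beta_b,\beta_u)+\cO(\varepsilon)$ satisfy
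\[
D_b=1-\beta_b+\cO(\varepsilon),\qquad\|D_u\|\le M^{\cI}V+\cO(\varepsilon).
\]
On $\cI$, we thus have $\frac{\df}{\df t}\ln a\ge0.9D_b-V\|D_u\|\ge\zeta/2$. It follows that $t_2-t_1\le\zeta^{-1}\ln(4/\varepsilon)$ and $\int_{t_1}^{t_2}M^{\cI}\df t\le2/\zeta$. By \eqref{eq:polar}, $\frac{\df}{\df t}\|\hat u\|\le\|D_u\|$, and Gr\"onwall's inequality gives
\[
V\le\exp(2/\zeta)\Big(\sqrt{2\theta}+\cO\big(\varepsilon\zeta^{-1}\ln(4/\varepsilon)\big)\Big)\le\zeta/20
\]
for $\theta$ and $\varepsilon$ small. The norm $\|\hw\|$ does not decrease, so $\hat b^2\ge1-2\theta-V^2>0.9$. The mass $\bar M$ grows by a factor $\exp(\cO(t_2-t_1))$, which does not depend on $\lambda$, so $\bar M\le\varepsilon/2$ for $\lambda$ small.

Hence the interval ends because $\beta_b=1-\zeta$. The claims follow from $|h_t-\beta_b|\le\zeta/5+\cO(\varepsilon)$ on $[t_1,t_2]$, from $h_t=\cO(\varepsilon)$ before $t_1$, and from $h^*=1+\cO(\varepsilon)$.
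\end{proof}

\subsection{Phase 3}

Let $t_3=\inf\{t\ge t_2:L(h_t)<L(h^*)-\zeta\}$. Since $\E[gx]=0$, we have $G(-w)=G(w)$ and
\begin{equation}\label{eq:excess}
L(h_t)-L(h^*)=\tfrac12\|h_t-h^*\|_2^2-\int a\,G(w)\,\df\mu .
\end{equation}
The function $G$ vanishes on fully active neurons. So the right-hand side is at least $-\cO(\varepsilon)$ at time $t_2$, and $t_3>t_2$.

\begin{lem}[Phase 3]\label{lem:phase3}
On $[t_2,t_3)$, the neurons of $\cI$ are fully active and $M_t\le3$. Moreover,
\[
\sup_{t_2\le t<t_3}\|h_t-h^*\|_\infty+\int_{t_2}^{t_3}\|h_t-h^*\|_1\,\df t=\cO(\zeta).
\]
\end{lem}

\begin{proof}
Let $c_2\le\min(\rho,\rho',1)/20$ be a small constant, independent of $\zeta$. We work on the largest subinterval starting at $t_2$ on which $\|h_t-h^*\|_\infty\le c_2$, $\bar M_t\le c_2$, and each neuron of $\cI$ is within $c_2a_{t_2}$ of its position at time $t_2$. There, $\cI$ is fully active, $M^{\cI}\ge1/2$ and $M\le3$.

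\emph{Step 1: three types of neurons.} Each neuron is of exactly one of the following types, and we attach a number $\chi$ to it.
\begin{itemize}
\item It is \emph{shallow} if $p(\hw)<\rho$. We set $\chi=\E[\alpha]$. Then $F=\cO(\chi)$, and $r_t\ge\rho/2$ wherever $\alpha>0$.
\item It is \emph{almost full} if $p(-\hw)<\rho$. We set $\chi=\E[1-\alpha]$. Then $F=D_t+\cO(\chi)$, and $r_t\ge\rho/2$ wherever $\alpha<1$.
\item It is \emph{deep} otherwise. We set $\chi=1$. Then $F=\cO(1)$ and $\ip{\hw}{F}\ge G(\hw)-\sqrt2c_2\ge\rho'/2$.
\end{itemize}
Let $X_t=\int a^2\chi\,\df\mu$, to which $\cI$ does not contribute. By \eqref{eq:energy}, the mass of the deep neurons is $\cO(-\frac{\df}{\df t}L(h_t))$.

Let $\ell$ be the affine function $\int a\ip{w}{x}\df\mu$, where the integral is over the almost full neurons. Then $\|h_t-\ell\|_1=\cO(X_t)$. Since $D_t=\E[(h^*-h_t)x]$ and $\Sigma\succeq\kappa I$, the coefficients of $h^*-\ell$ are $\cO(\|D_t\|+X_t)$. Hence
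\begin{equation}\label{eq:L1}
\|h_t-h^*\|_1=\cO(\|D_t\|+X_t).
\end{equation}

\emph{Step 2: the linear part.} Equation~\eqref{eq:D} reads $\dot D_t=-\Sigma A_tD_t+\cO(X_t)$, where $A_t\succeq I/2$ is the integral of $a^2I+ww^\top$ over the almost full neurons. With $|D|_*=\ip{D}{\Sigma^{-1}D}^{1/2}$, we obtain
\begin{equation}\label{eq:Ddecay}
\frac{\df|D_t|_*}{\df t}\le-c_3\|D_t\|+C_3X_t.
\end{equation}

\emph{Step 3: the depth of the cut.} Let $s=\min(p(\hw),p(-\hw),\rho)\in[-\sqrt2,\rho]$. For a shallow neuron, let $x^*$ attain $p(\hw)$. At almost every such time, $\dot s=\ip{\df\hw/\df t}{x^*}$. Since $0\le\ip{\hw}{x}\le\ip{\hw}{x^*}<\rho$ wherever $\alpha>0$, \eqref{eq:polar} gives
\begin{equation}\label{eq:depth}
\varsigma\dot s=\E\big[r_t\,\alpha\,\big(\ip{x}{x^*}-\ip{\hw}{x}\ip{\hw}{x^*}\big)\big]\ge\frac\rho2(\kappa-\rho^2)\chi\ge\frac{\rho\kappa}4\chi.
\end{equation}
For an almost full neuron, write $F=D_t-\E[r_t(1-\alpha)x]$ and let $x^*$ attain $p(-\hw)$. The same computation gives $\varsigma\dot s\ge\frac{\rho\kappa}4\chi-\sqrt2\|D_t\|$. For a deep neuron, $\dot s=0$ at almost every time.

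For neurons that are not deep, $|\ip{\hw}{F}|=\cO(\chi+\|D_t\|)$. We can thus fix $C_4$ such that
\[
\frac{\df}{\df t}\ln\big(a^2\exp(-C_4\varsigma s)\big)\le-\chi+\cO(\|D_t\|)
\]
for these neurons. For deep neurons the left-hand side is $\cO(1)$. The quantity $N_t=\int_{\cI^c}a^2\exp(-C_4\varsigma s)\,\df\mu$ is comparable to $\bar M_t$ and, by the bound on the deep mass,
\begin{equation}\label{eq:N}
\dot N_t\le-c_5X_t+C_5\|D_t\|\bar M_t-C_5\frac{\df L(h_t)}{\df t}.
\end{equation}

\emph{Step 4: a Lyapunov function.} Let $B=(C_3+1)/c_5$ and
\[
W_t=|D_t|_*+BN_t+BC_5\big(L(h_t)-L(h^*)+\zeta\big).
\]
Its three terms are non-negative before $t_3$, and $W_{t_2}=\cO(\zeta)$. The constants above do not depend on $c_2$, so we may require $BC_5c_2\le c_3/2$. Then \eqref{eq:Ddecay} and \eqref{eq:N} give $\dot W_t\le-\frac{c_3}2\|D_t\|-X_t$. Therefore
\[
\bar M_t+\int_{t_2}^t(\|D_\tau\|+X_\tau)\,\df\tau=\cO(\zeta).
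\]
Each neuron of $\cI$ has $F=D_t$, so it moves by $\cO(\zeta)a_{t_2}$. This implies $\|h_t-h^*\|_\infty=\cO(\zeta)$. For $\zeta$ small, the three conditions defining our subinterval hold with $c_2/2$, so it is all of $[t_2,t_3)$. The integral bound follows from \eqref{eq:L1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scale}(i)}

By Lemmas~\ref{lem:phase1} and~\ref{lem:phase3}, on $[t_2,t_3)$ every positive neuron is either fully active or inactive on $Z$, and thus has $G(w)=0$. Assumption~\ref{ass:res} and the symmetry of $G$ imply that $G\ge0$ everywhere. So \eqref{eq:excess} gives
\[
L(h_t)-L(h^*)\ge\tfrac12\|h_t-h^*\|_2^2\ge0,
\]
and $t_3=\infty$. By Lemma~\ref{lem:phase3}, $h_t$ is bounded and $\|h_t-h^*\|_1\to0$ along a sequence of times. As the loss is non-increasing, $L(h_t)\to L(h^*)$, and the last display concludes.\qed

\subsection{Proof of Theorem~\ref{thm:scale}(ii)}

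It suffices to show that $t_3<\infty$. Suppose that $t_3=\infty$.

There is $c_6>0$ such that every neuron with $P(\ip{\hw}{x}\ge0)\le c_6$ is shallow. Indeed, a deep one would give $\rho'\le G(\hw)=\cO(c_6)$, and an almost full one would give $0=\E[g]\ge\rho(1-c_6)-\cO(c_6)$.

Consider an alive positive neuron. Let $\omega=\omega_{\hw_0}$ and $\Delta_t=\sqrt2\|\hw_t-\hw_0\|$. Then $P(\ip{\hw_t}{x}\ge0)\le\omega(\Delta_t)$. Before $t_2$ the residual is bounded, so $\dot\Delta_t=\cO(\omega(\Delta_t))$. Hence
\[
\int_0^{\Delta_t}\frac{\df\delta}{\omega(\delta)}=\cO(t_2)=\cO(\ln(1/\lambda))\qquad\text{for }t\le t_2,
\]
by Lemmas~\ref{lem:phase1} and~\ref{lem:phase2}, for $\lambda$ small. If $\omega(\Delta_t)>c_6$ for some $t\le t_2$, it follows that $T(\hw_0)\le\cO(\ln(1/\lambda))+1/c_6$. But $T\ge\ln(1/\lambda)/c$. For $c$ small, a set of alive positive neurons of positive measure therefore stays shallow on $[0,t_2]$.

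Fix one of them. As long as it is shallow, $r_t\ge\rho/2$ wherever $\alpha>0$. This follows from $h_t\le h^*$ before $t_2$, and from Lemma~\ref{lem:phase3} afterwards. All its preactivations are then non-decreasing, so $\chi\ge P(\ip{w_0}{x}>0)>0$. By \eqref{eq:depth}, it reaches $p(\hw)=\rho$ at a finite time after $t_2$. At this time $p(-\hw)>\rho$, so $G(\hw)\ge\rho'$.

Let $F^*=\E[g\,\alpha\,x]$, and let $\Pi$ be the orthogonal projection on $\hw^\perp$. As $\|F-F^*\|\le\sqrt2\|h_t-h^*\|_1$,
\[
\frac{\df G(\hw)}{\df t}=\ip{\Pi F^*}{\Pi F}\ge-\cO(\|h_t-h^*\|_1).
\]
By Lemma~\ref{lem:phase3}, $G(\hw)\ge\rho'-\cO(\zeta)$ at all later times. Then $\frac{\df}{\df t}\ln a\ge\rho'-\cO(\zeta)\ge\rho'/2$, so $a_t\to\infty$. This happens on a set of positive measure, and Fatou's lemma contradicts $M_t\le3$.\qed

\section{Proof of Theorem~\ref{thm:dominated}}

The proofs of Lemma~\ref{lem:phase1}, part (i), and of Lemma~\ref{lem:phase2} do not use Assumption~\ref{ass:res}. They only need $\|\hw\|\le1$, and that $\|\hw\|$ does not decrease when $|a|$ increases. They apply with $T(P)$ in place of $T$, by Lemma~\ref{lem:caps}.

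Before $t_1$, a negative neuron satisfies $\frac{\sqrt3}2\lambda\le|a|\le\lambda$. Suppose that it is alive at time $t_1$. By \eqref{eq:monotone}, the reversed path $s\mapsto w_{t_1-s}/\lambda$ satisfies the hypotheses of Lemma~\ref{lem:sweep} with $k=\kappa^2/4$. Since $\ip{w_0}{x}\le\lambda$, this forces $kt_1\le2T(P)+1$. For $C$ large, this contradicts $t_1\ge c_1\ln(1/\lambda)$.

After $t_1$, the only alive neurons are therefore those of $\cI$. After $t_2$, as long as they are fully active with $M^{\cI}\ge1/2$, \eqref{eq:D} reads $\dot D_t=-\Sigma A_tD_t$ with $A_t\succeq I/2$. So $|D_t|_*$ decays exponentially from $\cO(\zeta)$, and each neuron moves by $\cO(\zeta)a_{t_2}$. For $\zeta$ small both conditions persist. Hence $h_t$ is affine on $Z$ and $D_t\to0$, which means that $h_t\to h^*$.\qed

\section{Proofs of Section~\ref{sec:frontier}}

\subsection{Proof of Theorem~\ref{thm:osgood}}

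Hyperplanes have zero mass, so $G_t(w)=\E[r_t\sigma(\ip{w}{x})]$ is $C^1$ away from $0$, with gradient $F_t(w)=\E[r_t\mathbf 1_{\ip{w}{x}>0}\,x]$. If two unit vectors $w,w'$ have different activations at $x$, then $|\ip{w}{x}|\le\sqrt2\|w-w'\|$. Hence $\|F_t(w)-F_t(w')\|$ is at most a constant times $\|r_t\|_\infty\,\omega(\|w-w'\|)$. By concavity, $\omega(\delta)$ is at least a constant times $\delta$ for $\delta\le2$. So, locally uniformly in time, the vector fields $\pm\nabla_{\mathbb S^d}G_t$ of \eqref{eq:polar} have a multiple of $\omega$ as a modulus of continuity.

Osgood's theorem states that a continuous field with a modulus satisfying $\int_0\df\delta/\omega=\infty$ has unique forward and backward trajectories. The two flows are therefore homeomorphisms of the sphere. At every time, the directions of the neurons of each sign have full support.

Define $G_\infty$ from $f-h_\infty$. Convergence in $L^1(P)$ implies $G_t\to G_\infty$ in $C^1(\mathbb S^d)$. Suppose that $\max G_\infty>0$ and pick a regular value $\gamma\in(0,\max G_\infty)$. For $d=1$, one exists by Sard's theorem for $C^1$ functions of one variable. For $t$ larger than some $t_0$, we have $G_t\ge\gamma/2$ on $U=\{G_\infty>\gamma\}$, and $\ip{\nabla_{\mathbb S^d}G_t}{\nabla_{\mathbb S^d}G_\infty}>0$ on the boundary of $U$. The positive neurons in $U$ at time $t_0$ have positive measure. They stay in $U$ and grow exponentially, which contradicts the bound on $\dot M_t$ in \eqref{eq:energy}.

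So $G_\infty\le0$, and the negative neurons give $G_\infty\ge0$. Differentiating $G_\infty=0$ twice in $b$ shows that all one-dimensional projections of the signed measure $(f-h_\infty)\df P$ vanish. This measure is thus zero.\qed

\subsection{Proof of Corollary~\ref{coro:iff}}

The function $\omega(\delta)=P(z\ge R-\min(\delta,R))$ is a modulus, and every interval of length $\delta$ has mass at most $2\omega(\delta)$. For small $\delta$ and a unit vector $(b,u)$, the set $\{|b+uz|\le\delta\}$ meets $[-R,R]$ only if $|u|\ge1/2$, in which case it has length at most $4\delta$. So $P$ has modulus $\omega$, and the second statement implies the first by Theorem~\ref{thm:osgood}.

If the integral is finite, then $T(P)<\infty$. Take $y=f(z)$ proportional to $1+z^2$ with mean $1$, and the uniform initialisation with $\lambda$ small. By Example~\ref{ex:radial} and Theorem~\ref{thm:scale}(i), every solution converges to $h^*=1$, which is not a minimiser.

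It remains to check that a solution exists. As the inputs have no atom, the right-hand side of \eqref{eq:flow} is continuous in $(h_t,a,w)$ for $w\ne0$. Peano's theorem, with the bounds \eqref{eq:polar} and \eqref{eq:energy}, gives global solutions at finite width. On bounded time intervals, their trajectories are Lipschitz and bounded away from $w=0$, uniformly in the width. Choose initial empirical measures converging to the uniform one. The empirical laws of the trajectories are tight, and any limit point is a solution by continuity of \eqref{eq:flow}.

Finally, given any modulus $\omega$, the symmetric law with $P(z\ge R-\delta)=\omega(\delta)/(2\omega(R))$ for $\delta\le R$ has a density that is non-decreasing in $|z|$, and it has modulus $\omega$. This proves the last claim.\qed

\section{Examples}\label{app:examples}

\subsection{Verification of Example~\ref{ex:radial}}

By symmetry $\E[x]=\E[fx]=e$, so Assumption~\ref{ass:data} holds for $\kappa$ small, $h^*=1$ and $g=f-1$. The value of $g$ at radius $R$ is positive. If $p(w)\le\rho$ with $\rho$ small, the inputs with $\ip{w}{x}\ge0$ have norm $R-\cO(\rho)$. This gives the first point of Assumption~\ref{ass:res} for all small $\rho$.

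Let $k_w(\tau)$ be the average of $\sigma(\ip{w}{x})$ over the sphere $\|z\|=\tau$. It is convex and non-decreasing in $\tau\ge0$. If $p(w)$ and $p(-w)$ are positive, then $k_w(R)>k_w(0)$ by the strict Jensen inequality, and so $k_w(\tau)<k_w(R)$ for $\tau<R$. Now $G(w)$ is the covariance of $f$ and $k_w(\|z\|)$. The first is strictly increasing in $\|z\|$, and the second is non-decreasing and not almost surely constant. Hence $G(w)>0$, and compactness provides $\rho'$.

\subsection{Proof of Corollary~\ref{coro:sample}}

Decrease $\kappa$ so that a proportion $2\kappa$ of the uniform law consists of positive, fully active neurons. Choose $\rho\le\kappa/2$ such that the first point of Assumption~\ref{ass:res} holds with $2\rho$. The empirical versions of $p$, $g$ and $G$ converge uniformly to those of $P$, and the empirical $p$ is at most the true one. So, with probability tending to one, Theorem~\ref{thm:scale} applies to the empirical measure $P_n$ with fixed constants.

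Fix a direction $v$, and let $\delta_1\le\dots\le\delta_n$ be the ordered values of $R-\ip{v}{z}$ on the sample. Uniform order statistics are normalised partial sums of exponential variables. By the strong law of large numbers and the quantile transform, with any prescribed confidence we have $\delta_j=\Theta((j/n)^{1/\nu})$ simultaneously for all $j$. The empirical cap of depth $\delta\le1$ consists of the points with $\delta_j\le\delta_1+\delta$, so its mass is $\Theta(1/n+\delta^\nu)$.

Let $d=1$, and use this for $v=\pm1$. With any prescribed confidence, the smallest value of $p(\hw_0)$ among alive positive neurons is $\Theta(1/m)$. For $w=(b,u)$ with $u\ne0$, the set $\{\ip{w}{x}\ge-\delta\}$ is a cap of depth $(p(w)+\delta)/|u|$, and $|u|=\Theta(1)$ when $w$ is a unit vector with $p(w)$ small and positive. Therefore
\[
T=\Theta\Big(\int_0^1\frac{\df\delta}{1/n+(1/m+\delta)^\nu}\Big)=\Theta\Big(\int_0^1\frac{\df\delta}{1/N+\delta^\nu}\Big),
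\]
which gives the three regimes.

For $d\ge2$ and $m=\infty$, one direction and Lemma~\ref{lem:caps} give the lower bounds. For the upper bounds, we use the relative deviation inequality for Vapnik--Chervonenkis classes \citep[Theorem~5.1]{boucheron2005}. It implies that, with probability at least $1-1/n$, every half-space $H$ with $P(H)\ge C_d\ln(n)/n$ has $P_n(H)\ge P(H)/2$, where $C_d$ depends only on $d$. An empirical cap contains a sample point, and it contains the cap of $P$ with the same direction and depth. With $\delta^*$ of order $(\ln(n)/n)^{1/\nu}$, we obtain
\[
T(P_n)\le n\delta^*+\cO\Big(\int_{\delta^*}^1\delta^{-\nu}\df\delta\Big).
\]
This bound only uses the lower bound on the mass of the caps. In particular, it is $\cO(1)$ for a sample from a circle.\qed

\end{document}
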